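# EXACT CONFIDENCE INTERVALS IN SELECTION BIAS MODELS

Claude

*Autonomous unpublished manuscript*

Suppose that $s$ independent samples come from known weighted versions of an unknown distribution $F$. Can a feature of $F$ be given a confidence interval whose coverage is exactly the nominal one, for every $F$ and all sample sizes, and at what cost in length? We construct such intervals, which are randomized, for ratios of two normalizing constants and for ratios of expectations of bounded nonnegative functions of finitely many observations. Part of the data is set aside, and a random share of it is returned to the pool. Given the pooled sample, this share follows a one-parameter exponential family that involves $F$ only through the parameter of interest.

In a fixed model with comparable sample sizes, the intervals asymptotically attain the information bound whenever the parameter has nonzero gradient. For normalizing constants they also attain it when $s$ grows, provided that each sample size is at least of order $\log s$, all log-ratios have information bound $o(1/\log s)$, and the two samples compared are large relative to the reciprocal of the standard error.

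A probability $F(A)$ is covered if the sum of the weight functions is bounded away from zero, and efficiently so if Vardi's graph is connected. If the sum is not bounded away from zero, no valid interval shrinks. A special case is an exact solution of the nonparametric Behrens–Fisher problem.

*Key words and phrases.* Biased sampling, conditional inference, normalizing constants, similar tests, semiparametric efficiency.

## 1. Introduction.

Let $F$ be an unknown distribution on a standard Borel space $\Omega$, and let $w_1,\dots,w_s$ be known, finite, nonnegative functions. We observe independent random samples $y_i=(y_{i1},\dots,y_{in_i})$, $n_i\ge1$, from

$$dF_i=w_i\,dF/W_i,\qquad W_i=\int w_i\,dF,\qquad i=1,\dots,s. \tag{1.1}$$

We assume only that $0<W_i<\infty$. We write $n=\sum n_i$, $w_+=\sum w_i$ and $\mu f=\int f\,d\mu$. The graph $G^*$ joins $i$ and $l$ when $F(w_iw_l)>0$.

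Vardi (1985) constructed the nonparametric maximum likelihood estimator (NPMLE) in this model and proved that it is sufficient. Gill, Vardi and Wellner (1988) proved asymptotic normality and efficiency for fixed $s$ and connected $G^*$, and Qin (1993) studied empirical likelihood intervals. The same estimator is a standard tool for computing ratios of normalizing constants (Bennett, 1976; Geyer, 1994; Kong et al., 2003; Shirts and Chodera, 2008). Intervals derived from this theory have the right coverage only in the limit. Clémençon and Laforgue (2022) give finite-sample bounds, under quantitative assumptions on the overlap of the samples.

Consider, however, the following question. One laboratory measures fibres chosen at random, and another chooses fibres with probability proportional to length, as in Vardi (1982). Can they report an interval that contains the mean length with probability exactly .95, whatever the distribution of lengths? Can that interval be, in large samples, as short as the approximate one centred at the NPMLE?

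Both answers are yes. For a large class of parameters $\theta$, and $0<\beta<1$, we construct randomized statistics $\hat\theta_\beta$ such that

$$P_F(\hat\theta_\beta>\theta)=\beta\quad\text{for every }F\text{ with finite }\theta. \tag{1.2}$$

Under the conditions of Theorem 4 they also satisfy

$$\hat\theta_\beta=\theta+Z+\sigma z_\beta+o_P(\sigma). \tag{1.3}$$

Here $z_\beta=\Phi^{-1}(\beta)$, $\sigma^2$ is the information bound, and $Z$ is the linear term common to all efficient estimators. Thus $[\hat\theta_{\alpha/2},\hat\theta_{1-\alpha/2})$ has coverage exactly $1-\alpha$ and loses nothing to first order. The estimator $\hat\theta_{1/2}$ is both median unbiased and efficient.

The closest results known to us concern the mean of a bounded variable in one ordinary sample. There Romano and Wolf (2000) obtained efficient intervals with coverage *at least* $1-\alpha$; see Ming et al. (2026) for recent work. We know of no earlier construction with properties (1.2) and (1.3), even in that case.

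Our starting point is an old observation: if the sample sizes are treated as random, the $\log W_i$ become intercepts in a logistic model (Anderson, 1972; Prentice and Pyke, 1979; Geyer, 1994). We make certain sample sizes random in fact, with a spread much larger than the binomial one. We then condition on the pooled sample, which is the statistic behind Vardi's sufficiency theorem. Conditioning removes $F$, and the large spread preserves the information.

Section 2 proves (1.2), and Section 3 examines which features of $F$ can be treated. Section 4 bounds the length of the interval at fixed sample sizes. Section 5 proves (1.3), using a lemma established in the Appendix. Examples and remarks occupy Sections 6 and 7.

## 2. A conditional likelihood for $\theta$.

Fix $d\ge1$. A *block* consists of $d$ observations from each sample. We consider two types of parameter.

*Type I.* $\theta=\log(W_a/W_b)$, where $a\ne b$.

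*Type II.* $\theta=\log(E_Fg/E_Fg')$, where $g$ and $g'$ are known, bounded, nonnegative functions of a block. We rescale them so that $g+g'\le1$.

The data are processed in three steps.

*Step 1.* Set aside $r$ *items* of a first kind and $r$ of a second kind.

For Type I, fix $r\le\min(n_a,n_b)$. The items are the last $r$ observations of $y_a$ and of $y_b$, respectively.

For Type II, fix $t\le\min n_i/d$ and remove $t$ disjoint blocks from the data. Independently mark each block $x$ as being of the first kind, the second kind, or neither, with probabilities $g(x)$, $g'(x)$ and $1-g(x)-g'(x)$. Let $r$ be the smaller of the two counts. The items are the first $r$ blocks of each kind.

In either case, let $Y$ denote the data that were not removed, with sample sizes $\tilde n_i$.

*Step 2.* Draw $K$ uniformly from $\{0,\dots,r\}$.

*Step 3.* Pool $Y$ with the first $K$ items of the first kind and the first $r-K$ of the second. Let $S$ be the unordered collection of the resulting points, with no record of their origin.

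All probabilities below are conditional on the marks, and hence on $r$. An item has $\ell$ points, where $\ell=1$ for Type I and $\ell=ds$ for Type II. The items are independent of each other and of $Y$. Those of the two kinds have the laws

$$d\mu=\omega\,dF^\ell/D,\qquad d\mu'=\omega'\,dF^\ell/D',\qquad D/D'=e^\theta. \tag{2.1}$$

For Type I, $\omega=w_a$ and $\omega'=w_b$. For Type II, $\omega(x)=g(x)\prod_{i,j}w_i(x_{ij})$, and $\omega'$ is defined likewise from $g'$.

Given an ordering of $S$, form a product as follows. The first $\tilde n_1$ points contribute their values of $w_1$, the next $\tilde n_2$ their values of $w_2$, and so on. The next $k$ groups of $\ell$ points contribute their values of $\omega$, and the last $r-k$ groups their values of $\omega'$. Let $h_k(S)$ be the average of this product over all orderings, and put

$$p_u(k\mid S)=\frac{h_k(S)e^{-ku}}{\sum_{j=0}^rh_j(S)e^{-ju}},\qquad -\infty<u<\infty. \tag{2.2}$$

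This expression involves only known functions. We invert it in the usual way for a discrete exponential family (Lehmann and Romano, 2005, Chapter 3). With an independent uniform variable $U$, set

$$H(u)=\sum_{k<K}p_u(k\mid S)+U\,p_u(K\mid S),\qquad \hat\theta_\beta=\inf\{u:H(u)\ge\beta\}. \tag{2.3}$$

The values $\pm\infty$ are allowed.

**THEOREM 1.** *For all weight functions, all sample sizes, and every $F$ with finite $\theta$,*

$$P_F(K=k\mid S)=p_\theta(k\mid S).$$

*Consequently $H(\theta)$ is uniform on $(0,1)$, and (1.2) holds.*

PROOF. The size $M=\sum\tilde n_i+r\ell$ of $S$ does not depend on $K$. List $S$ in random order. By (1.1) and (2.1), its density with respect to $F^M$, given $K=k$, is

$$\frac{h_k(S)}{D^kD'^{\,r-k}\prod_iW_i^{\tilde n_i}}=\frac{h_k(S)e^{-k\theta}}{D'^{\,r}\prod_iW_i^{\tilde n_i}}.$$

The last denominator is free of $k$, so Bayes' formula gives the first assertion.

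Hence $H(\theta)$ is the randomized probability transform of $K$ given $S$, and is uniform. The function $H$ is continuous, and it is nondecreasing because (2.2) has monotone likelihood ratio. Therefore $\hat\theta_\beta>\theta$ exactly when $H(\theta)<\beta$. □

If $r=0$, then $H\equiv U$, and (1.2) holds with any real number in place of $\theta$.

## 3. The parameters that can be treated.

Type II parameters are expressed through the $F_i$. We now consider parameters expressed through $F$ itself. For finite nonnegative functions $v,v'$ on $\Omega^d$, let

$$\vartheta(F)=F^dv/F^d(v+v'),$$

whenever the denominator is positive and finite.

**THEOREM 2.** (i) *Suppose that $v+v'\le C\prod_{j\le d}w_+(x_j)$ for some constant $C$. Then there are $g,g'$, not depending on $F$, such that*

$$E_Fg=c(F)\,F^dv,\qquad E_Fg'=c(F)\,F^dv',$$

*where $c(F)>0$ if $G^*$ is connected and $c(F)=0$ otherwise. Hence (1.2) holds for $\theta=\operatorname{logit}\vartheta$ at every $F$ with $0<\vartheta(F)<1$.*

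(ii) *Let $d=1$, and suppose that $v+v'$ is not bounded by any multiple of $w_+$. Then there is a constant $\vartheta_\infty\in[0,1]$ with the following property. At any sample sizes, every interval that covers $\vartheta(F)$ with probability at least $1-\alpha$ for all $F$ satisfies*

$$P_F\{\text{length}\ge|\vartheta(F)-\vartheta_\infty|\}\ge1-2\alpha\quad\text{for all }F.$$

PROOF. (i) First let $d=1$, and let $x=(x_1,\dots,x_s)$ be a block. Define

$$\tau_l(x)=\sum_{\mathcal T}\ \prod_{i\ne l}\frac{w_{\mathrm{pa}(i)}(x_i)}{w_+(x_i)}.$$

The sum is over spanning trees on $\{1,\dots,s\}$, $\mathrm{pa}(i)$ is the neighbour of $i$ in the direction of $l$, and $0/0=0$. The function $\tau_l$ is bounded and does not involve $x_l$. By independence,

$$E_F\tau_l=c_0W_l,\qquad c_0=\Big(\prod_iW_i\Big)^{-1}\sum_{\mathcal T}\prod_{\{i,j\}\in\mathcal T}F(w_iw_j/w_+).$$

Here $c_0>0$ exactly when $G^*$ is connected. The bounded function $g(x)=\sum_l\tau_l(x)v(x_l)/w_+(x_l)$ has expectation

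$$c_0\sum_lF(w_lv/w_+)=c_0Fv.$$

For general $d$, divide the block into $x^1,\dots,x^d$, each with one observation from every sample, and take

$$g=\sum_{l_1,\dots,l_d}v(x^1_{l_1},\dots,x^d_{l_d})\prod_{j\le d}\frac{\tau_{l_j}(x^j)}{w_+(x^j_{l_j})}.$$

Its expectation is $c_0^dF^dv$. Define $g'$ likewise and rescale both. If $c_0>0$, Theorem 1 applies. If $c_0=0$, then $r=0$ almost surely.

(ii) We use the argument of Bahadur and Savage (1956). Choose points $x_j$ along which $w_+/(v+v')\to0$ and $v/(v+v')$ has a limit $\vartheta_\infty$. For $c>0$, let $G_j$ be the distribution proportional to $F+c\,\delta_{x_j}/(v+v')(x_j)$.

The law of the data under $G_j$ converges in total variation to its law under $F$, whereas

$$\vartheta(G_j)\to\frac{Fv+c\vartheta_\infty}{F(v+v')+c}.$$

Under $F$, the interval therefore contains both $\vartheta(F)$ and $\vartheta(G_j)$ with probability at least $1-2\alpha-o(1)$. Let $j\to\infty$ and then $c\to\infty$. □

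The identity in (i) is an instance of the Markov chain tree theorem (Leighton and Rivest, 1986). Fotakis, Kalavasis and Tzamos (2022) use a three-point case of it for perfect sampling.

Taking $v=I_A$ and $v'=1-I_A$ settles the case of a probability $0<F(A)<1$. If $\inf w_+>0$, it has an exact interval, which Theorem 4 shows to be efficient when $G^*$ is connected. If $\inf w_+=0$, then $\vartheta_\infty\in\{0,1\}$, and no valid interval with $\alpha<1/2$ shrinks.

## 4. The information bound and the length of the interval.

For bounded $f$, let $dF^{(f)}\propto e^f\,dF$. The Fisher information at $\varepsilon=0$ in the family $F^{(\varepsilon f)}$ is

$$\mathcal I(f)=\sum_in_i\operatorname{Var}_{F_i}f.$$

For a collection $x$ of points, write $f[x]$ for the sum of $f$ over $x$. By (2.1),

$$\theta(F^{(f)})-\theta(F)=\log\int e^{f[x]}d\mu-\log\int e^{f[x]}d\mu'. \tag{4.1}$$

The derivative of $\theta$ in direction $f$ is thus $\nu f$, where $\nu$ is the sum of the one-point marginals of $\mu-\mu'$. We call $\nu$ the *gradient* of $\theta$. For Type I it is $F_a-F_b$. The information bound is

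$$\sigma^2=\sigma^2(\nu)=\sup_f\,(\nu f)^2/\mathcal I(f).$$

Let $\rho$ be the largest value of $\sigma^2(F_i-F_l)$ over pairs $i,l$ in a common component of $G^*$.

**LEMMA 1.** *Let $\nu=\sum_i\gamma_iF_i$, where the $\gamma_i$ are bounded functions and $\sum_{i\in C}F_i\gamma_i=0$ for each component $C$ of $G^*$. Put $Q=\sum n_iF_i$. There is a bounded $\varphi$ such that*

$$\nu f=\sum_in_i\operatorname{Cov}_{F_i}(\varphi,f)\quad\text{for all bounded }f. \tag{4.2}$$

*It satisfies $\sigma^2(\nu)=\mathcal I(\varphi)=\nu\varphi$, and it can be chosen so that*

$$|\varphi|\le\|d\nu/dQ\|_\infty+\sigma(\nu)\sqrt\rho. \tag{4.3}$$

PROOF. Let $\pi_i=n_i\,dF_i/dQ$, and consider the equations

$$n_ic_i-\sum_lQ(\pi_i\pi_l)c_l=\nu\pi_i,\qquad i=1,\dots,s.$$

Their matrix is the Laplacian of $G^*$ with conductances $Q(\pi_i\pi_l)$. The right sides sum to zero on each component. So there is a solution that vanishes at one vertex of each component.

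Put $\varphi=d\nu/dQ+\sum c_i\pi_i$. The equations say that $F_i\varphi=c_i$, and (4.2) follows. The Cauchy–Schwarz inequality gives the formula for $\sigma^2(\nu)$. Finally, $|c_i-c_l|\le\sqrt{\rho\,\mathcal I(\varphi)}$ within a component, which gives (4.3). □

The lemma applies to every Type II gradient, and to $F_a-F_b$ when $a$ and $b$ lie in one component. The efficient linear term is

$$Z=Z_\nu=\sum_{i,j}\{\varphi(y_{ij})-F_i\varphi\}.$$

It has variance $\sigma^2(\nu)$. It does not depend on the choice of $\varphi$, and so it is linear in $\nu$.

Our first bound on the length is explicit and holds at fixed sample sizes.

**THEOREM 3.** *Let $\theta$ be of Type I, let $r\le\min(n_a,n_b)/2$, and put*

$$\lambda=\sigma\sqrt{s/2}+1/(r+1).$$

*If $0<\eta<1/3$ and $\lambda\le\eta^2/4$, then with probability at least $1-3\eta$ both $\hat\theta_{\alpha/2}$ and $\hat\theta_{1-\alpha/2}$ lie within $4\lambda\eta^{-2}\log\{2/(\alpha\eta)\}$ of $\theta$.*

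PROOF. Let $T$ be a symmetric function of one point $x$ and the points of $Y$, with values in $[0,1]$. Put $f(x)=ET(x,Y)$. If $X_i\sim F_i$ is independent of $Y$, then exchanging $X_i$ and $y_{ij}$ shows that

$$E\{T(X_i,Y)\mid y_{ij}\}=f(y_{ij}). \tag{4.4}$$

By Bessel's inequality, $\tilde n_i\operatorname{Var}_{F_i}f\le\operatorname{Var}T(X_i,Y)\le1/4$. Since $\tilde n_i\ge n_i/2$, we get $\mathcal I(f)\le s/2$, and hence $|F_af-F_bf|\le\sigma\sqrt{s/2}$.

Let $P_k$ be the law of $S$ given $K=k$. The laws $P_{k+1}$ and $P_k$ differ in the distribution of one item. Averaging a test function over the other items, we see that their total variation distance is at most $\sigma\sqrt{s/2}$.

Let $q=\max_kp_\theta(k\mid S)$. Then

$$q\le\tfrac12\sum_{k=-1}^r|p_\theta(k+1\mid S)-p_\theta(k\mid S)|,$$

and taking expectations gives $Eq\le\lambda$. So with probability at least $1-3\eta$,

$$\eta\le H(\theta)\le1-\eta,\qquad q\le\lambda/\eta\le\eta/4.$$

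Fix such an outcome. Let $K'\sim p_\theta(\cdot\mid S)$, let $U'$ be an independent uniform variable, and let $B=\{K'+U'\le K+U\}$. Then $P(B)=H(\theta)$. Because $K'+U'$ has density at most $q$,

$$E(K-K'\mid B)\ge H(\theta)/(2q)-1\ge\eta/(4q).$$

Passing from $\theta$ to $\theta+\delta$, with $\delta>0$, multiplies the law of $K'$ by $e^{\delta(K-K')}$ before normalization. This factor is at most one outside $B$. By Jensen's inequality on $B$,

$$\operatorname{logit}H(\theta+\delta)\ge\operatorname{logit}H(\theta)+\delta\eta/(4q)>\log\eta+\delta\eta^2/(4\lambda).$$

At the stated distance $\delta$, this gives $H(\theta+\delta)>1-\alpha/2$. Symmetrically, $H(\theta-\delta)<\alpha/2$. □

For two samples the length is therefore of order $\sigma+1/r$, with constants that involve neither $F$ nor the weight functions.

## 5. Efficiency of the exact bounds.

Put $J=\lceil\log_2(2s)\rceil$. We consider two limiting situations.

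**(A)** The weight functions, $F$, and a finite Type II parameter with $\nu\ne0$ are fixed. We let $n\to\infty$, with every $n_i/n$ bounded away from zero, $t/n\to0$ and $t/\sqrt n\to\infty$.

**(B)** The parameter is of Type I. The sample space, $s$, the weight functions and $F$ may all vary. The graph $G^*$ is connected, and

$$\min_in_i\ge3J,\qquad \rho J\to0,\qquad r/\min(n_a,n_b)\to0,\qquad r\sigma\to\infty.$$

Situation (B) includes every fixed connected model with $F_a\ne F_b$ and comparable sample sizes, for instance with $r=\lfloor n^{3/4}\rfloor$.

**THEOREM 4.** *In situation (A) or (B), the following hold for each $0<\beta<1$.*

(i) *$Z/\sigma$ converges in law to $N(0,1)$, and $\hat\theta_\beta=\theta+Z+\sigma z_\beta+o_P(\sigma)$.*

(ii) *Let $L$ be any lower confidence bound with $P_G\{L>\theta(G)\}\le\beta$ for all $G$. Then for every $h>0$,*

$$\limsup P_F(L>\theta-h\sigma)\le\Phi(h+z_\beta)=\lim P_F(\hat\theta_\beta>\theta-h\sigma).$$

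*The corresponding statement holds for upper bounds.*

The interval is short when the conditional law of $K$ is widely spread, that is, when $S$ says little about $K$. We must show that, to first order, $S$ says no more than one linear statistic does. The next lemma, proved in the Appendix, does this for a change in a single observation.

**LEMMA 2.** *Suppose that $G^*$ is connected, $\min n_i\ge2J$ and $16\rho J\le1$. Let $Y$ consist of samples of sizes $n_i$, and let $X_l\sim F_l$ be independent of $Y$. Let $T$ be a complex symmetric function of $n+1$ points with $|T|\le1$. Then, for every $l$ and every $\nu$ as in Lemma 1,*

$$\Big|\int ET(x,Y)\,d\nu(x)-E\{Z_\nu T(X_l,Y)\}\Big|\le9\,\sigma(\nu)\sqrt{\rho J}.$$

PROOF OF THEOREM 4. Put $n_0=n$ in (A) and $n_0=\min(n_a,n_b)$ in (B).

In (A), $\sigma^2$ is of exact order $1/n$ and $\rho=O(1/n)$. Also $r/t\to\min(E_Fg,E_Fg')>0$ in probability. Since we condition on the marks, we may assume in both situations that

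$$r/n_0\to0,\qquad r\sigma\to\infty,\qquad\sigma\to0.$$

By (4.3), $\|\varphi\|_\infty=O(1/n_0+\sigma\sqrt\rho)$. It follows that

$$\|\varphi\|_\infty=o(\sigma),\qquad \operatorname{Var}_\mu\varphi[x]+\operatorname{Var}_{\mu'}\varphi[x]=O(\sigma^2/n_0). \tag{5.1}$$

For the second bound, use $\|\varphi\|_\infty=O(1/n)$ in (A), and $n_i\operatorname{Var}_{F_i}\varphi\le\sigma^2$ in (B).

Let tildes denote quantities computed from the retained data $Y$. Since $\tilde n_i/n_i\to1$ uniformly in $i$, we have $\tilde\sigma/\sigma\to1$ and $\tilde\rho\le(1+o(1))\rho$. By (4.2), $\operatorname{Cov}(\tilde Z,Z)=\nu\varphi=\sigma^2$. Hence

$$E(\tilde Z-Z)^2=\tilde\sigma^2-\sigma^2=o(\sigma^2).$$

In proving (i) we may therefore use $\tilde\varphi,\tilde Z,\tilde\sigma$, for which (5.1) also holds. We drop their tildes.

Because $\nu\varphi=\sigma^2$, we have $E(\varphi[S]\mid K)=c+\sigma^2K$ for a constant $c$. Define

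$$V(k,S)=(\varphi[S]-c-\sigma^2k)/\sigma,\qquad V=V(K,S).$$

The difference $V-Z/\sigma$ comes from the $r$ returned items, and its mean square is $O(r/n_0)\to0$. Given $K$, $V$ is a sum of independent centred terms. These are uniformly $o(1)$, and their total variance tends to one. Thus $V$ and $Z/\sigma$ are asymptotically $N(0,1)$, and

$$Ee^{hV}=O(1)\quad\text{for each real }h. \tag{5.2}$$

*Changing one item.* We claim that

$$\int ET(x,Y)\,d(\mu-\mu')(x)=\int E\{Z\,T(x,Y)\}\,d\mu'(x)+o(\sigma), \tag{5.3}$$

uniformly over functions $T$ that are symmetric in all the points of $x$ and $Y$ and satisfy $|T|\le1$. In (B) this is Lemma 2 with $l=b$.

In (A), let $x$ be an unmarked block independent of $Y$, and let $\mu_0$ be its law. The function $\Delta=d(\mu-\mu')/d\mu_0$ is bounded and centred, and the left side of (5.3) is $E(\Delta T)$. Write

$$\Delta=\sum_{j\le\ell}\Delta_j(x_j)+R,\qquad \Delta_j(x_j)=E(\Delta\mid x_j).$$

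Together, $x$ and $Y$ form $s$ enlarged samples, and $T$ is invariant under permutations within them. In $E(RT)$ we may therefore replace $R$ by its average over these permutations. That average is a generalized $U$-statistic whose mean and first-order projections vanish. Its $L^2$ norm is $O(1/n)$, and so $E(RT)=O(1/n)$.

Let $x_j$ come from sample $i(j)$, and put $\nu_j=\Delta_jF_{i(j)}$, so that $\sum\nu_j=\nu$. Average $T$ over the other points of $x$ and over the samples outside the component of $i(j)$. Lemma 2, applied to this component, gives

$$E(\Delta_jT)=E(Z_{\nu_j}T)+O(1/n).$$

Summing over $j$, we obtain $E(\Delta T)=E(ZT)+O(1/n)$.

It remains to replace $\mu_0$ by $\mu'$ in $E(ZT)$. The change is $E\{ZT(d\mu'/d\mu_0-1)\}$. Extending the sum $Z$ to the points of $x$ alters it by $O(1/n)$ and makes it invariant under the permutations above. We may then replace $d\mu'/d\mu_0-1$ by a centred $U$-statistic, whose $L^2$ norm is $O(n^{-1/2})$. By Cauchy–Schwarz the change is $O(1/n)$. This proves (5.3).

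*The conditional law of $V$.* Let $|\Psi(k,S)|\le1$, and let $P_k$ again be the law of $S$ given $K=k$. Then

$$E\{\Psi(K-1,S)-\Psi(K,S)\}=\frac1{r+1}\sum_{k=0}^{r-1}(P_{k+1}-P_k)\Psi(k,\cdot)+O(1/r).$$

Apply (5.3) to each term, taking for $T$ the average of $\Psi(k,\cdot)$ over the $r-1$ items common to $P_k$ and $P_{k+1}$. Since $1/r=o(\sigma)$, we find, uniformly in $\Psi$,

$$E\{\Psi(K-1,S)-\Psi(K,S)\}=\sigma E\{V\Psi(K,S)\}+o(\sigma). \tag{5.4}$$

Now $V(k-1,S)=V(k,S)+\sigma$, so (5.4) is a conditional form of Stein's (1986) characterization of the normal law.

Let $\chi(\xi)=E(e^{\mathrm i\xi V}\mid S)$. In (5.4) take $\Psi(k,S)=\zeta(S)e^{\mathrm i\xi V(k,S)}$, and maximize over $|\zeta|\le1$. This gives

$$E|\chi'(\xi)+\xi\chi(\xi)|\to0,$$

uniformly for bounded $\xi$. Integrating the derivative of $e^{\xi^2/2}\chi(\xi)$ from zero shows that $\chi(\xi)\to e^{-\xi^2/2}$ locally uniformly, in probability. Hence the conditional law of $V$ given $S$ converges weakly to $N(0,1)$, in probability.

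*The confidence bounds.* As a function of $k$,

$$p_{\theta+h\sigma}(k\mid S)\propto p_\theta(k\mid S)\,e^{hV(k,S)}.$$

By (5.2), $E(e^{2hV}\mid S)$ is bounded in probability, which supplies the uniform integrability needed to tilt the limit. If $K'\sim p_{\theta+h\sigma}(\cdot\mid S)$, the conditional distribution function of $V(K',S)$ therefore converges to that of $N(h,1)$, uniformly, in probability. Since $V(k,S)$ decreases in $k$,

$$H(\theta+h\sigma)=\Phi(h-V)+o_P(1)\quad\text{for each }h.$$

Both sides are monotone in $h$, and $V$ is tight. Hence $(\hat\theta_\beta-\theta)/\sigma=V+z_\beta+o_P(1)$. This proves (i).

For (ii), return to the full sample sizes. Take $h'>h$, and let $G=F^{(f)}$ with $f=-h'\varphi/\sigma$. By (4.1) and (5.1),

$$\theta(G)=\theta-h'\sigma+O(1/n_0)=\theta-h'\sigma+o(\sigma).$$

The log likelihood ratio of $G$ to $F$ is $-h'Z/\sigma-h'^2/2+o(1)$. Eventually the event $\{L>\theta-h\sigma\}$ implies $L>\theta(G)$, so its $G$-probability is at most $\beta$. The Neyman–Pearson lemma bounds the upper limit of its $F$-probability by $\Phi(h'+z_\beta)$. Let $h'\downarrow h$. The stated limit for $\hat\theta_\beta$ follows from (i). □

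Several parameters can be tested jointly. Let $\theta=(\theta_1,\dots,\theta_p)$ have finite Type II coordinates. Carry out Steps 1 and 2 independently for each coordinate, on disjoint blocks, and form a single pool $S$.

**COROLLARY.** *The law of $K=(K_1,\dots,K_p)$ given $S$ depends on $F$ only through $\theta$. Let $m$ and $C$ be its mean and covariance when $\theta=\theta^0$. The conditional test that rejects for large*

$$X^2=(K-m)^\top C^{-}(K-m),$$

*randomized at the critical value, has rejection probability exactly $\alpha$ whenever $\theta(F)=\theta^0$.*

*Suppose also that (A) holds for each coordinate at such an $F$, with linearly independent gradients. Then $X^2=Z^\top\Sigma^{-1}Z+o_P(1)$, where $Z$ is the vector of efficient linear terms and $\Sigma$ is its covariance. The critical value converges in probability to the upper $\alpha$ point of $\chi^2_p$.*

PROOF. The computation in Theorem 1 gives a conditional law proportional to $h_k(S)e^{-k\cdot\theta}$, which proves exactness.

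For the limit, work with the retained data as before. The eigenvalues of $\Gamma=n\Sigma$ are bounded away from zero and infinity. Put $V=\sqrt n(\varphi[S]-c-\Sigma K)$, where $\varphi$ is now a vector and $c$ centres $V$. Then $V=\sqrt nZ+o_P(1)$.

Applying (5.3) to one coordinate of $K$ at a time gives $E|\nabla\chi(\xi)+\Gamma\xi\chi(\xi)|\to0$. Thus the conditional law of $V$ approaches $N(0,\Gamma)$, and by (5.2) so do its first two moments. Given $S$, $V$ is an invertible affine function of $K$. Hence $X^2=V^\top\Gamma^{-1}V+o_P(1)$, and the conditional law of $X^2$ tends to $\chi^2_p$. □

Under contiguous alternatives this exact test therefore has the limiting power of the efficient Wald test.

## 6. Examples.

EXAMPLE 1 (*$s=2$, length bias*). In the question of the Introduction, $w_1(x)=x$, $w_2\equiv1$, and $e^\theta=W_1/W_2$ is the mean. The pool has $M=n_1+n_2-r$ points, and

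$$h_k(S)=e_{n_1-r+k}(S)\Big/\binom{M}{n_1-r+k},$$

where $e_j$ is the $j$th elementary symmetric polynomial. All the $h_k$ can be found in $O(M^2)$ operations.

The interval is exact for every $F$ on $(0,\infty)$ with finite mean. With comparable sample sizes and $r=\lfloor n^{3/4}\rfloor$, it is efficient for every such $F$ that is not a point mass. Replacing $x$ by $w_1(x)/w_2(x)$ gives exact intervals for the free energy difference of Bennett (1976), from independent draws.

EXAMPLE 2 (*$s=3$, one ordinary sample*). In the opening example of Vardi (1985), two observers have restricted equipment and the third has $w_3\equiv1$. For $F(A)$, take $g=I_A(x_3)$ and $g'=1-g$. The marks involve only the third observer. Nevertheless, in situation (A) the interval attains the information bound of all three samples together.

EXAMPLE 3 (*two unrelated populations*). Let $\Omega$ be two copies of the line, with indicators $w_1$ and $w_2$. Then $F_1$ and $F_2$ are arbitrary. Take $g=I[x_1<x_2]+\frac12I[x_1=x_2]$ and $g'=1-g$.

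Testing $E g=1/2$ is the nonparametric Behrens–Fisher problem. The test of Brunner and Munzel (2000) is valid asymptotically. Studentized permutation tests are, in addition, exact when the two populations coincide (Chung and Romano, 2016). Our test has exact level on the entire null hypothesis. In situation (A), which here requires a nondegenerate Wilcoxon statistic, it has the same limiting local power as these tests.

EXAMPLE 4 (*many small samples*). Let the samples correspond to the $s$ vertices of a cubic three-dimensional discrete torus. Let $\Omega$ be its set of edges, and let $w_i$ indicate the edges at $i$. Suppose that $n_i=m$ and that $F$ is within a constant factor of uniform.

Effective resistances in these tori are bounded (Levin and Peres, 2017, Chapter 10). Comparing $F_if$ and $F_lf$ with the value of $f$ on their common edge gives

$$m\sum_{i\sim l}(F_if-F_lf)^2\le C\,\mathcal I(f).$$

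Hence $\rho=O(1/m)$. Taking for $f$ the indicator of an edge at $a$ but not at $b$ gives $\sigma^2\ge c/m$. Thus (B) holds with $r=\lfloor m^{3/4}\rfloor$ as soon as $m/\log s\to\infty$. The number of unknown normalizing constants may be nearly exponential in the size of each sample.

## 7. Further remarks.

(i) *The scope of Type II.* Suppose that a hypothesis admits some test $g$, based on finitely many observations, with constant rejection probability $\alpha\in(0,1)$ on the hypothesis. Then the hypothesis lies in a level set of the Type II parameter $\operatorname{logit}E_Fg$. In this sense every exact test at fixed sample sizes is a test about a Type II parameter.

(ii) *Randomization.* Exact coverage cannot in general be had without it, since the data are constant when $F$ is a point mass. By (1.3), its effect on the bounds is $o_P(\sigma)$.

If coverage at least the nominal one suffices, randomization can be removed. Fix $0<\varepsilon<1$, and let $L$ be the conditional $\varepsilon$-quantile of $\hat\theta_{\beta(1-\varepsilon)}$ given the data. Markov's inequality and (1.2) give $P_F(L>\theta)\le\beta$. Under (A) or (B), $L=\theta+Z+\sigma z_{\beta(1-\varepsilon)}+o_P(\sigma)$.

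(iii) *Computation.* For Type I, $M!\,h_k(S)$ is a permanent. Up to factorials, it is a coefficient of $\prod_{x\in S}\sum_iz_iw_i(x)$, and so it can be computed in polynomial time for fixed $s$. We make no claim about the cost for general Type II parameters, and we have not studied small-sample performance numerically.

Permanents of this kind also describe weighted exchangeable sequences (Barber et al., 2024). Harchaoui, Liu and Pal (2020) analyse related ratios by Hoeffding projections, which are also the tool of the Appendix.

## APPENDIX

### Proof of Lemma 2

We allow $T$ to take values in any separable Hilbert space. Variances then mean expected squared distances from the mean. Applying the definition of $\rho$ to each coordinate gives, for Hilbert-valued $f$,

$$\|F_if-F_lf\|^2\le\rho\,\mathcal I(f). \tag{A.1}$$

The form $\mathcal I$ always refers to the sizes $n_i$.

For a vector $m=(m_i)$ of positive integers, let $\kappa(m)$ be the supremum of $\mathcal I(f)^{1/2}$ over all functions $f(x)=ET(x,Y)$. Here $Y$ has sample sizes $m_i$, and $T$ is symmetric with $\|T\|\le1$. As in Theorem 3, (4.4) and Bessel's inequality give $m_i\operatorname{Var}_{F_i}f\le1$. Therefore

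$$\kappa(m)^2\le\sum_in_i/m_i. \tag{A.2}$$

We improve this bound by splitting the data. Write $Y=(Y',Y'')$, with sizes $m=m'+m''$, and put

$$N(x)=E\{T(x,Y)\mid Y'\}.$$

Regard $N(x)$ as an element of the Hilbert space $\mathcal H$ of square-integrable functions of $Y'$. The map $(x,Y'')\mapsto T(x,\cdot,Y'')\in\mathcal H$ is symmetric, has norm at most one, and has mean $N(x)$. Hence $\mathcal I(N)\le\kappa(m'')^2$.

Let $\Pi_i$ be the orthogonal projection in $\mathcal H$ onto sums of centred functions of the single observations $y'_{ij}$, $j\le m_i'$. The ranges of the $\Pi_i$ are mutually orthogonal. By (A.1),

$$\sum_i\|\Pi_i(F_iN-F_lN)\|^2\le\rho\sum_i\mathcal I(\Pi_iN)\le\rho\,\mathcal I(N)\le\rho\,\kappa(m'')^2. \tag{A.3}$$

By (4.4),

$$\Pi_iF_iN=\sum_j\{f(y'_{ij})-F_if\},$$

whose squared norm is $m_i'\operatorname{Var}_{F_i}f$. Also $\sum_i\|\Pi_iF_lN\|^2\le\|F_lN\|^2\le1$. The triangle inequality and (A.3) give

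$$\Big(\sum_im_i'\operatorname{Var}_{F_i}f\Big)^{1/2}\le1+\sqrt\rho\,\kappa(m''). \tag{A.4}$$

Take $m_i^0=\lfloor n_i/(2J)\rfloor\ge n_i/(4J)$, and write $\kappa_j=\kappa(jm^0)$. By (A.2), $\kappa_1\le2\sqrt{Js}$. By (A.4) with $m'=m^0$, and because $16\rho J\le1$,

$$\kappa_{j+1}\le2\sqrt J\,(1+\sqrt\rho\,\kappa_j)\le2\sqrt J+\kappa_j/2.$$

Since $2^{J-1}\ge s$,

$$\kappa_J\le4\sqrt J+2^{1-J}\cdot2\sqrt{Js}\le6\sqrt J. \tag{A.5}$$

Now let $T$ and $Y$ be as in the lemma. Split $Y$ with $m''=Jm^0$, so that $m_i'\ge n_i/2$. Put $\varphi_i=\varphi-F_i\varphi$ and $Z_i'=\sum_j\varphi_i(y_{ij}')$. By (4.2), (4.4) and symmetry within each sample,

$$\nu f=\sum_in_iE\{\varphi_i(y_{i1})T(X_i,Y)\},\qquad E\{Z_\nu T(X_l,Y)\}=\sum_in_iE\{\varphi_i(y_{i1})T(X_l,Y)\}.$$

The difference of these two quantities is

$$\sum_i\frac{n_i}{m_i'}\,E\{Z_i'\,\Pi_i(F_iN-F_lN)\}.$$

By Cauchy–Schwarz, (A.3) and (A.5), its modulus is at most

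$$\Big(\sum_i\frac{n_i^2}{m_i'}\operatorname{Var}_{F_i}\varphi\Big)^{1/2}\sqrt\rho\,\kappa_J\le6\sqrt2\,\sigma(\nu)\sqrt{\rho J}\le9\,\sigma(\nu)\sqrt{\rho J}.\qquad\square$$

## REFERENCES

ANDERSON, J. A. (1972). Separate sample logistic discrimination. *Biometrika* **59** 19–35.

BAHADUR, R. R. and SAVAGE, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

BARBER, R. F., CANDÈS, E. J., RAMDAS, A. and TIBSHIRANI, R. J. (2024). De Finetti's theorem and related results for infinite weighted exchangeable sequences. *Bernoulli* **30**. arXiv:2304.03927.

BENNETT, C. H. (1976). Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* **22** 245–268.

BRUNNER, E. and MUNZEL, U. (2000). The nonparametric Behrens–Fisher problem: asymptotic theory and a small-sample approximation. *Biom. J.* **42** 17–25.

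CHUNG, E. and ROMANO, J. P. (2016). Asymptotically valid and exact permutation tests based on two-sample $U$-statistics. *J. Statist. Plann. Inference* **168** 97–105.

CLÉMENÇON, S. and LAFORGUE, P. (2022). Statistical learning from biased training samples. *Electron. J. Stat.* **16** 6086–6134.

FOTAKIS, D., KALAVASIS, A. and TZAMOS, C. (2022). Perfect sampling from pairwise comparisons. arXiv:2211.12868.

GEYER, C. J. (1994). Estimating normalizing constants and reweighting mixtures. Technical Report 568, School of Statistics, Univ. Minnesota.

GILL, R. D., VARDI, Y. and WELLNER, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* **16** 1069–1112.

HARCHAOUI, Z., LIU, L. and PAL, S. (2020). Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.

KONG, A., MCCULLAGH, P., MENG, X.-L., NICOLAE, D. and TAN, Z. (2003). A theory of statistical models for Monte Carlo integration. *J. Roy. Statist. Soc. B* **65** 585–618.

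LEHMANN, E. L. and ROMANO, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer, New York.

LEIGHTON, F. T. and RIVEST, R. L. (1986). Estimating a probability using finite memory. *IEEE Trans. Inform. Theory* **32** 733–742.

LEVIN, D. A. and PERES, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. Amer. Math. Soc., Providence.

MING, J., RAMDAS, A., SHEN, Y., WANG, R. and WAUDBY-SMITH, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

PRENTICE, R. L. and PYKE, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika* **66** 403–411.

QIN, J. (1993). Empirical likelihood in biased sample problems. *Ann. Statist.* **21** 1182–1196.

ROMANO, J. P. and WOLF, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* **28** 756–778.

SHIRTS, M. R. and CHODERA, J. D. (2008). Statistically optimal analysis of samples from multiple equilibrium states. *J. Chem. Phys.* **129** 124105.

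STEIN, C. (1986). *Approximate Computation of Expectations.* IMS, Hayward.

VARDI, Y. (1982). Nonparametric estimation in the presence of length bias. *Ann. Statist.* **10** 616–620.

VARDI, Y. (1985). Empirical distributions in selection bias models. *Ann. Statist.* **13** 178–203.
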